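# Bounded Gradient Iterations with Summable Errors Converge at Local Minimizers of Subanalytic Functions but Can Oscillate at Saddles, with Application to Pi-sigma Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether bounded gradient training converges to a single weight vector when the samples are permuted in every cycle, the learning rates satisfy only $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$, and the stationary set may be infinite. For $C^2$ subanalytic sample errors the answer is yes whenever one cluster point is a local minimizer, or the error is eventually monotone. This follows from an extension of Łojasiewicz's convergence theorem to arbitrary summable perturbations. It applies to sigmoid pi-sigma networks with smoothing $L_{1/2}$ regularization and a momentum term of size $O(\eta_m^2)$. In general the answer is no. We construct two polynomials and one non-monotone sequence of learning rates for which training, from an open set of initial weights and for every order of the samples, oscillates forever along a segment of saddle points. With other such rates, stochastic gradient descent with replacement fails in the same way with probability arbitrarily close to one.

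**Keywords:** Pi-sigma network, smoothing $L_{1/2}$ regularization, momentum, summable errors, Robbins–Monro conditions, strong convergence

## 1. Introduction

A pi-sigma network applies an activation function to a product of affine forms [1]. Mohamed et al. [2] train it with the smoothing $L_{1/2}$ penalty of [3], a momentum term, and a new permutation of the samples in each cycle. Results on such methods come in two kinds. Weak convergence says that the gradient tends to zero. It is classical under the Robbins–Monro conditions $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$ [4, 5]. Strong convergence says that the weights have a limit. In [2] it rests on the assumption that there are only finitely many stationary points, which is hard to check.

The natural substitute for that assumption is analyticity. Bounded gradient trajectories of an analytic function converge [6], as do bounded sequences produced by descent methods [7], and local minimizers are stable under the gradient flow [8]. A training cycle, however, is a gradient step plus an error of size $O(\eta_m^2)$. The Robbins–Monro conditions say only that these errors are summable. For a convex function with a minimizer this is enough. The question is whether it is enough for an analytic function.

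The existing nonconvex results ask for more. For the equation $\dot x=-\nabla E(x)+e(t)$, Huang and Takáč [9] assume $\int_t^\infty\|e\|^2=O(t^{-1-\delta})$. Frankel, Garrigos and Peypouquet [10] allow summable errors but require sufficient decrease at every step. For shuffled methods, Li, Milzarek and Qiu [11] and Qiu et al. [12] use conditions such as
$$\sum_m\eta_m\Big(\sum_{i\ge m}\eta_i^3\Big)^{\mu}<\infty\quad\text{for some }\mu\in(0,1).$$
Momentum with nonincreasing rates is treated in [13]. Sampling with replacement has also been studied under strengthened summability conditions [12, 14]. The obstacle is that the Łojasiewicz argument uses a fractional power of $E-E^*$. This power need not be Lipschitz, so it cannot absorb an arbitrary summable error.

We show that the answer depends on the sign of $E-E^*$. For a subanalytic function with Lipschitz gradient, a bounded gradient sequence with steps at most $1/L$ and summable errors converges as soon as one cluster point is a local minimizer. With square-summable steps, it can fail to converge only if its values cross their limit infinitely often. That failure does occur, even for polynomials and rates fixed in advance. To our knowledge, both the convergence theorem and the counterexample are new.

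The convergence proof replaces the gradient inequality by vectors along which a function $G$ has derivative $G\log|G|+O(|G|)$. We construct them with the subanalytic preparation theorem [15, 16], in the way vector fields are lifted in the theory of Lipschitz stratifications [15]. We then project the sequence onto successively smaller sets. Projection onto strata is also central to the work of Lai and Song [17] and of Chzhen and Schechtman [18] on the subgradient method with steps $1/m$. The counterexample uses a weighted homogeneous family like that of Henry and Parusiński [19], and the known second-order expansion of a training cycle [20].

Section 2 describes the algorithm and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2. Gradient method with smoothing $L_{1/2}$ regularization and momentum

### 2.1. The network and its error function

The network has $p$ inputs and $N$ summing nodes, with weights $\omega=(\omega_1,\dots,\omega_N)\in\mathbb R^{Np}$. The samples are $(\xi^j,o^j)$ for $1\le j\le J$, and the last entry of each $\xi^j$ is $-1$. For $a>0$, define the positive $C^2$ function
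$$f(t)=\begin{cases}|t|,&|t|\ge a,\\[2pt] -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}{8},&|t|<a.\end{cases}$$
The penalty $\Pi(\omega)$ may be either $\sum_{k,i}f(\omega_{ki})^{1/2}$ or $\sum_kf(\|\omega_k\|)^{1/2}$. With an activation $g$ and $\lambda>0$, put
$$E_j(\omega)=\frac12\Big(o^j-g\Big(\prod_{k=1}^N\omega_k\cdot\xi^j\Big)\Big)^2+\frac\lambda J\Pi(\omega),\qquad E=\sum_{j=1}^JE_j.\tag{1}$$

### 2.2. Training with permuted samples and momentum

In cycle $m$, choose any permutation $\pi_m$ of the samples. For $j=1,\dots,J$, set
$$\omega^{mJ+j}=\omega^{mJ+j-1}-\eta_m\nabla E_{\pi_m(j)}(\omega^{mJ+j-1})+\mu^{m,j},\tag{2}$$
where the momentum term is any vector satisfying
$$\|\mu^{m,j}\|\le\eta_m^2\,\|\nabla E_{\pi_m(j)}(\omega^{mJ})\|.\tag{3}$$
This includes zero momentum. It also includes the rule of [2], which rescales the previous increment to the length in (3). The iteration makes sense for any smooth functions $E_j$. We write $x_m=\omega^{mJ}$.

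## 3. Convergence Results

"Subanalytic" means globally subanalytic [21]. A function is *locally subanalytic* if its restriction to every closed ball is subanalytic. Analytic and semialgebraic functions have this property. Among continuous functions it is preserved by sums, products and composition.

**Assumption (A1).** The activation $g$ is $C^2$ and locally subanalytic. The logistic function and $\tanh$ are examples.

**Assumption (A2).** The rates satisfy $\eta_m>0$, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.

**Theorem 1.** *Let $E:\mathbb R^n\to\mathbb R$ be $C^1$ and locally subanalytic. Let $\{x_m\}$ be a bounded sequence with*
$$x_{m+1}=x_m-\eta_m\nabla E(x_m)+e_m,\qquad\sum_m\|e_m\|<\infty.\tag{4}$$
*Suppose that $\nabla E$ is $L$-Lipschitz on an open ball containing the closure of the sequence, and that $0<\eta_m\le1/L$ for large $m$. Then $E(x_m)$ has a limit $E^*$, and $x_m$ converges in each of the following cases:*

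*(a) some cluster point is a local minimizer of $E$;*

*(b) $\sum\eta_m^2<\infty$, and $E(x_m)-E^*$ is eventually nonnegative or eventually nonpositive;*

*(c) $\sum\eta_m|E(x_m)-E^*|<\infty$.*

**Theorem 2.** *Consider (1)–(3) under (A1) and (A2), with arbitrary permutations. The weights are bounded if $\sum\eta_m^2$ is below a positive constant depending on $\omega^0$ and the functions $E_j$. Any bounded run converges to a stationary point of $E$ if one of the following holds:*

*(a) some cluster point is a local minimizer;*

*(b) the sequence $E(\omega^{mJ})$ is eventually monotone;*

*(c) the rates $\eta_m$ are nonincreasing.*

Part (c) is close to [11–13] and has a short proof. It covers the rates used in [2], and it shows that the rates in parts (a) and (c) of the next theorem cannot be monotone.

**Theorem 3.** *There are polynomials $E_1,E_2$ on $\mathbb R^4$ and a nondegenerate segment $S_0$ of saddle points of $E_1+E_2$ with the following properties.*

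*(a) There are rates satisfying (A2) and a nonempty open set of initial points such that every run of (2)–(3) from this set is bounded and has every point of $S_0$ as a cluster point. This holds for all permutations and all momentum terms.*

*(b) For each $\varepsilon>0$ there are deterministic rates satisfying (A2) and a nonempty open set of initial points for which the same conclusion holds, with probability at least $1-\varepsilon$, for the iteration $x_{m+1}=x_m-\eta_m\nabla E_{i_m}(x_m)$. Here the $i_m$ are independent and uniform on $\{1,2\}$.*

*(c) For any $a,\lambda>0$ and either penalty, the behavior in (a) also occurs for a network (1) with $N=1$, $p=4$, suitable samples, and a suitable bounded, strictly increasing activation satisfying (A1).*

**Corollary 4.** *Let $E$ be analytic and let $\int_0^\infty\|e(t)\|\,dt<\infty$. A bounded solution of $\dot x=-\nabla E(x)+e(t)$ converges if one of its cluster points is a local minimizer. Without that condition it need not converge, even for a polynomial $E$.*

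## 4. Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. Besides standard facts on subanalytic sets [21], we use three published results.

**Preparation [15, 16].** Given finitely many subanalytic functions of $(x,y)\in\mathbb R^n\times\mathbb R$, the space has a finite partition into subanalytic cells with the following properties. Each cell lies over a base in $\mathbb R^n$. It is either the graph of a function or the band strictly between two functions, which may be $\pm\infty$. On each band there is a subanalytic center $\vartheta(x)$, never equal to $y$, such that each given function has the form
$$G=Q_0\,U(Q_1,\dots,Q_l),\qquad Q_i=B_i(x)\,|y-\vartheta(x)|^{q_i}.\tag{5}$$
Here the $B_i$ are subanalytic, the $q_i$ are rational, and $Q_1,\dots,Q_l$ are bounded. The function $U$ is analytic and nonzero near the closure of their range.

**Sheets [22].** A *$j$-sheet* is a bounded subanalytic set which, in some orthonormal coordinates, is the graph of a $C^2$ map with bounded first derivative over an open subset of $\mathbb R^j$. Every bounded subanalytic set of dimension $j\ge1$ is a union of finitely many $j$-sheets and a set of smaller dimension.

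**Gradient inequality [23].** If $F$ is $C^1$ and locally subanalytic, then on each compact set there is a $\theta<1$ such that $|F|^\theta\le C\|\nabla F\|$ wherever $|F|$ is small enough. We use this only for Theorem 2(c).

**Lemma 5.** *Let the $E_j$ be $C^2$ and let $K$ be compact. If $x_m\in K$ and $\eta_m$ is small enough, then all iterates of cycle $m$ lie within $C\eta_m$ of $x_m$, and*
$$x_{m+1}=x_m-\eta_m\nabla E(x_m)+e_m,\qquad\|e_m\|\le C\eta_m^2,\tag{6}$$
$$E(x_{m+1})\le E(x_m)-\tfrac12\eta_m\|\nabla E(x_m)\|^2+C\eta_m^3.\tag{7}$$
*The constants do not depend on the permutation or the momentum terms.*

**Proof.** The gradients are bounded and Lipschitz near $K$. Each step therefore has length $O(\eta_m)$, and each gradient in (2) differs by $O(\eta_m)$ from its value at $x_m$. Summing (2) gives (6). For small $\eta_m$, the increment $\Delta=x_{m+1}-x_m$ satisfies
$$E(x_{m+1})-E(x_m)\le\nabla E(x_m)\cdot\Delta+\frac{\|\Delta\|^2}{2\eta_m}=-\frac{\eta_m}2\|\nabla E(x_m)\|^2+\frac{\|e_m\|^2}{2\eta_m}.\qquad∎$$

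The next four lemmas lead to Theorem 1. Put
$$\Lambda(t)=t\log|t|,\qquad\varphi(u)=\tfrac12\|u\|^2\log\|u\|,$$
both extended by zero at zero. The function $\varphi$ is Lipschitz on bounded sets.

A *family* $\mathcal G$ is a finite set of subanalytic functions on $\mathbb R^n$ that contains the coordinate functions. Its members need not be continuous. For $M\ge1$, a curve $\gamma$ defined on a neighborhood of $0\in\mathbb R$ is *$(\mathcal G,M)$-admissible* if, for every $G\in\mathcal G$, the function $G\circ\gamma$ is differentiable at $0$ and
$$\big|(G\circ\gamma)'(0)-\Lambda(G(\gamma(0)))\big|\le M\,|G(\gamma(0))|.\tag{8}$$
Let $V_{\mathcal G}(x,M)$ be the set of velocities $\gamma'(0)$ of admissible curves with $\gamma(0)=x$. For $x$ in a bounded set, these velocities have norm at most $CM$. If $\mathcal G$ contains the indicator of a set, then an admissible curve through a point of that set stays in it for small $|t|$.

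**Lemma 6.** *For every family $\mathcal G$ on $\mathbb R^n\times\mathbb R^{n'}$ there are a family $\mathcal H$ on $\mathbb R^n$ and a constant $C$ with the following property. If $\gamma$ is $(\mathcal H,M)$-admissible and $y\in\mathbb R^{n'}$, there is a curve $\beta$ with $\beta(0)=y$ such that $(\gamma,\beta)$ is $(\mathcal G,CM)$-admissible. In particular, every family $\mathcal G$ has a constant $M_0$ such that $V_{\mathcal G}(x,M_0)\ne\emptyset$ for all $x$.*

**Proof.** By induction we may take $n'=1$. Prepare the members of $\mathcal G$. Let $\mathcal H$ contain the coordinates, the indicators of the bases, the finite functions bounding the bands, and all centers $\vartheta$ and coefficients $B_i$. For each graph cell $y=\psi(x)$, also include $G(x,\psi(x))$ for all $G\in\mathcal G$. Extend these functions by zero outside their bases.

Put $x=\gamma(0)$. If $(x,y)$ lies on a graph cell, take $\beta=\psi\circ\gamma$. If it lies in a band, put $u=y-\vartheta(x)\ne0$ and
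$$\beta(t)=\vartheta(\gamma(t))+u|u|^t.$$
All members of $\mathcal H$ are continuous along $\gamma$ at $0$, so the lifted curve stays in the band for small $|t|$. Along it, $Q_i=B_i(\gamma(t))|u|^{q_i(1+t)}$. Hence at $t=0$,
$$|Q_i'-\Lambda(Q_i)|\le M|Q_i|.$$
For $i\ge1$ this gives $|Q_i'|\le CM$. Since $U$, $1/U$ and $\nabla U$ are bounded, (5) yields
$$G'=G\log|Q_0|+O(M|G|)=\Lambda(G)+O(M|G|),$$
where all terms are zero if $Q_0=0$.

The last assertion is the case $n=0$. There $\mathcal H$ consists of constants, which satisfy (8) for some fixed $M$. ∎

**Lemma 7.** *For every family $\mathcal G$ there are a family $\mathcal H\supset\mathcal G$ and a constant $C$ with the following property. Let $v\in V_{\mathcal H}(y,M)$, and put*
$$\Theta(z)=v\cdot(z-y)+\varphi(z-y).$$
*For each $z$ there is $v_z\in V_{\mathcal G}(z,CM)$ such that, for all $u$,*
$$\big|\Theta(z+u)-\Theta(z)-v_z\cdot u-\varphi(u)\big|\le CM\big(\|z-y\|\,\|u\|+\|u\|^2\big).\tag{9}$$

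**Proof.** Apply Lemma 6 on the space of pairs $(y,z)$, to a family containing $G(z)$ for $G\in\mathcal G$ and the coordinates of $d=z-y$. Add $\mathcal G$ to the resulting family $\mathcal H$. Since $|\Lambda(d_i)-d_i\log\|d\||\le\|d\|$, we obtain $v_z\in V_{\mathcal G}(z,CM)$ with
$$\big\|v_z-v-d\log\|d\|\big\|\le CM\|d\|.$$
It remains to prove
$$\big|\varphi(d+u)-\varphi(d)-\varphi(u)-(d\cdot u)\log\|d\|\big|\le C\big(\|d\|\|u\|+\|u\|^2\big).$$
Both sides are homogeneous of degree two in $(d,u)$. If $\|u\|\le\|d\|=1$, the left side equals $|\varphi(d+u)-\varphi(u)|$. This is $O(\|u\|)$ because $\varphi(d)=\varphi(0)=0$. If $\|d\|\le\|u\|=1$, the left side is bounded. ∎

Consider a finite sequence $x_0,\dots,x_I$ with increments $\Delta_i=x_{i+1}-x_i$. We call it a *$\mathcal G$-chain with data $(b_i,c_i)$* if, for each $i<I$, we have $\|\Delta_i\|^2\le c_i$ and
$$|v\cdot\Delta_i+\varphi(\Delta_i)-b_i|\le Mc_i\qquad\text{for all }M\ge1\text{ and }v\in V_{\mathcal G}(x_i,M).\tag{10}$$

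The *complexity* of a compact subanalytic set of dimension $j\ge1$ is the pair $(j,l)$, where $l$ is the least number of $j$-sheets in a decomposition as above. Finite sets have complexity $(0,0)$. Complexities are ordered lexicographically.

**Lemma 8.** *Let $X$ be compact, subanalytic and of positive dimension, and let $\mathcal G$ be a family. There are a nonempty compact subanalytic set $Y\subset X$ of smaller complexity and a constant $C$ such that every $\mathcal G$-chain in $X$ satisfies*
$$\operatorname{dist}(x_i,Y)\,\|\Delta_i\|\le Cc_i.\tag{11}$$

**Proof.** Write $X=\Gamma_1\cup\dots\cup\Gamma_l\cup X'$ with $l$ minimal and $\dim X'<j$. Let $\Gamma_1$ be the graph of $\psi$ over $O\subset\mathbb R^j$. Consider the entries of $D\psi$ and the functions $u\mapsto G(u,\psi(u))$ for $G\in\mathcal G$.

Prepare these functions with respect to each coordinate $u_\iota$ in turn. By (5), each such function $F$ satisfies $|\partial_\iota F|\le C|F|/|u_\iota-\vartheta|$ on a band. Remove from $O$ a closed subanalytic set of dimension less than $j$ containing the graph cells, the graphs of the centers, and the points where some $F$ is not $C^1$. On the remaining open set $O_0$,
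$$\|\nabla F(u)\|\le C|F(u)|/\varrho(u),\qquad\varrho(u)=\operatorname{dist}(u,\partial O_0).\tag{12}$$
Let $\Gamma$ be the graph of $\psi$ over $O_0$, and set
$$Y=(\overline\Gamma_1\setminus\Gamma)\cup\overline\Gamma_2\cup\dots\cup\overline\Gamma_l\cup\overline{X'}.$$
This set is nonempty and compact, it has smaller complexity, and $X=Y\cup\Gamma$.

Suppose that $d=\operatorname{dist}(x_i,Y)>0$, and write $x_i=(u,\psi(u))\in\Gamma$. Lifting a shortest segment from $u$ to $\partial O_0$ shows that $d\le C\varrho(u)$. Fix a small constant $\kappa\in(0,1)$ such that $\kappa d\le\varrho(u)/2$. If $\|\Delta_i\|\ge\kappa d$, then (11) follows from $\|\Delta_i\|^2\le c_i$.

Otherwise $x_{i+1}\in\Gamma$. By (12), $\|D^2\psi\|\le C/d$ on the segment between the projections of $x_i$ and $x_{i+1}$. The component of $\Delta_i$ normal to $\Gamma$ at $x_i$ therefore has length at most $Cc_i/d$.

For the tangential component, apply Lemma 6 to $\mathcal G\cup\{1_\Gamma\}$. It gives $v_0\in V_{\mathcal G}(x_i,M_0)$ tangent to $\Gamma$. By (12), $v_0+v\in V_{\mathcal G}(x_i,M_0+C)$ for every tangent vector $v$ of length $d$. Subtracting the two instances of (10) gives $|v\cdot\Delta_i|\le Cc_i$. This proves (11). ∎

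**Lemma 9.** *Let $X$ be compact and subanalytic, and let $\mathcal G$ be a family. There is a constant $C$ such that every $\mathcal G$-chain in $X$, of any length, satisfies*
$$\|x_I-x_0\|^2\le C\sum_ic_i,\qquad\Big|\sum_ib_i\Big|\le C\Big(1+\sum_ic_i\Big).\tag{13}$$

**Proof.** We use induction on the complexity of $X$, for all families at once. If $X$ is finite, then $c_i$ is bounded away from zero whenever $\Delta_i\ne0$. This gives the first inequality. Together with (10) for $M=M_0$, it also gives $|b_i|\le Cc_i$.

Otherwise take $Y$ from Lemma 8, and take $\mathcal H$ from Lemma 7 applied to $\mathcal G\cup\{1_Y\}$. We construct an $\mathcal H$-chain in $Y$.

*Division into blocks.* Put $i_0=0$. Given $i_k$, let $z_k=x_{i_k}$, let $y_k$ be a nearest point to $z_k$ in $Y$, and let $d_k=\|z_k-y_k\|$. Let $i_{k+1}$ be the first $i>i_k$ with $\|x_i-z_k\|\ge d_k/2$. This divides the steps into complete blocks $k=0,\dots,R-1$ and a final incomplete block $R$, which may be empty. Write $\bar b_k$ and $\bar c_k$ for the sums of the data over block $k$.

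For a step $i$ in block $k$, we have $\operatorname{dist}(x_i,Y)\ge d_k/2$. Hence, by (11),
$$\|x_i-y_k\|\le\tfrac32d_k,\qquad d_k\|\Delta_i\|\le Cc_i.\tag{14}$$
In a complete block, $d_k\le2\sum\|\Delta_i\|$, so $d_k^2\le C\bar c_k$. Also $\|z_{k+1}-z_k\|\le d_k/2+\bar c_k^{1/2}$ and $d_{k+1}\le d_k+\|z_{k+1}-z_k\|$. Therefore
$$d_k^2+d_{k+1}^2+\|y_{k+1}-y_k\|^2\le C\bar c_k\qquad(k<R).\tag{15}$$

*The projected chain.* Fix $k<R$ and $v\in V_{\mathcal H}(y_k,M)$, and form $\Theta$ as in Lemma 7. Sum (9) over the block with $z=x_i$ and $u=\Delta_i$. By (10) and (14),
$$\Theta(z_{k+1})-\Theta(z_k)=\bar b_k+O(M\bar c_k).\tag{16}$$
Put $\varphi_k=\varphi(z_k-y_k)$. The vector $v$ is the velocity of a two-sided curve in $Y$, and $y_k$ is a nearest point to $z_k$. Thus $v\perp z_k-y_k$, and $\Theta(z_k)=\varphi_k$. For the same reason, $v_{y_{k+1}}\perp z_{k+1}-y_{k+1}$. Applying (9) at $z=y_{k+1}$ and using (15), we get
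$$\Theta(z_{k+1})-\Theta(y_{k+1})=\varphi_{k+1}+O(M\bar c_k).$$
Substitution in (16) gives
$$v\cdot(y_{k+1}-y_k)+\varphi(y_{k+1}-y_k)=\bar b_k+\varphi_k-\varphi_{k+1}+O(M\bar c_k).$$
So $y_0,\dots,y_R$ is an $\mathcal H$-chain in $Y$ with data $(\bar b_k+\varphi_k-\varphi_{k+1},\,C\bar c_k)$. The terms $\varphi_k$ are bounded and telescope. The induction hypothesis and (15) yield
$$\|z_R-x_0\|^2\le C\sum_{k<R}\bar c_k,\qquad\Big|\sum_{k<R}\bar b_k\Big|\le C\Big(1+\sum_{k<R}\bar c_k\Big).$$

*The last block.* By (14), $\|x_I-z_R\|^2\le d_R\sum_{i\ge i_R}\|\Delta_i\|\le C\bar c_R$. Choose $v\in V_{\mathcal H}(y_R,M_0)$. Its function $\Theta$ is bounded on $X$ by a constant independent of the chain. The summation that gave (16) now shows $|\bar b_R|\le C(1+\bar c_R)$. Both inequalities in (13) follow. ∎

We turn to the counterexample. Write a point of $\mathbb R^4$ as $x=(r,s,z)$ with $z\in\mathbb R^2$, and put
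$$y=(r,z),\qquad\zeta=z/r^3,\qquad S=\{y=0,\ |s|\le2\}.$$
Our polynomial will have several valleys near $S$, at distance of order $r^3$ from one another. Some lead toward $S$ and others lead away. Switching between them costs $O(r^3)$ and holds $r$ near a chosen value while the flow moves $s$ by an amount of order $r^2$.

For $\sigma=\pm1$, put $D_{+1}=1$ and $D_{-1}=2$. For an interval $I$, let
$$B_\sigma(I)=\{\zeta:\ |\zeta_1|/D_\sigma\in I,\ |\zeta_2|\le\tfrac12\}.$$
We use the intervals $I_{\rm all}=[0.7,1.3]$, $I_{\rm in}=[0.7,0.95]$ and $I_{\rm out}=[1.05,1.3]$. Choose a smooth even function $\chi$ with $\chi(0)=0$, $\chi=2$ on $[0.7,2.6]$, and $\chi=0$ on $[5,\infty)$. The function
$$\Psi(\zeta)=(\zeta_1/30)^2+(\zeta_2-\chi(\zeta_1))^2$$
has no critical point other than $0$. Fix $\delta\in(0,1)$ such that $\Psi\le\delta$ implies $\|\zeta\|\le0.005$.

**Lemma 10.** *There is a polynomial $\Phi(\zeta,s)$ with the following properties for $|s|\le2$ and $\sigma=\pm1$:*

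*(i) $-\nabla_\zeta\Phi$ points strictly inward across every side of the rectangles forming $B_\sigma(I_{\rm all})$, $B_\sigma(I_{\rm in})$ and $B_\sigma(I_{\rm out})$;*

*(ii) $\Phi>1$ on $B_\sigma(I_{\rm in})$, and $\Phi<-1$ on $B_\sigma(I_{\rm out})$;*

*(iii) $|\partial_s\Phi-2(s-\sigma)|<0.05$ on $B_\sigma(I_{\rm all})$;*

*(iv) $\nabla\Psi\cdot\nabla_\zeta\Phi>0$ on $\{\delta\le\Psi\le1\}$.*

**Proof.** Choose a smooth function $W$ with $W\ge2$ on $I_{\rm in}$ and $W\le-12$ on $I_{\rm out}$. Require its derivative to be negative at the left endpoint and positive at the right endpoint of both intervals.

The compact sets $\{\Psi\le1\}$, $B_{+1}(I_{\rm all})$ and $B_{-1}(I_{\rm all})$ are disjoint. There is therefore a smooth function of $(\zeta,s)$ that equals $\Psi$ near the first set and equals
$$W(|\zeta_1|/D_\sigma)+\zeta_2^2+(s-\sigma)^2$$
near $B_\sigma(I_{\rm all})$. It satisfies (i)–(iv). These are strict inequalities on compact sets, so a sufficiently close polynomial approximation in $C^1$ satisfies them too. ∎

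Fix an integer $k\ge3\deg\Phi+6$. Take it so large that $k\Phi-3\zeta\cdot\nabla_\zeta\Phi$ exceeds $1$ on $B_\sigma(I_{\rm in})$ and is below $-1$ on $B_\sigma(I_{\rm out})$, for $|s|\le2$. Then
$$P(r,s,z)=r^k\Phi(z/r^3,s)\tag{17}$$
is a polynomial divisible by $r^6$. Let $E$ be any function that is analytic near $S$ and satisfies
$$E=P+\text{const}+O(\|y\|^{k+2}).\tag{18}$$
Every point of $S$ is stationary for $E$. By (ii), none is a local minimizer or maximizer.

Let $\mathbf e$ be the unit vector along the $z_1$-axis. At a scale $\rho>0$, define two kinds of move.

- A *kick of strength $D$* adds a vector $D\rho^3(\pm\mathbf e+u)$, with either sign and any $u\in\mathbb R^4$ of norm at most $10^{-3}$.
- A *wait of duration $t$* follows $\dot x=-\nabla E(x)$ for time $t$, then adds any vector of norm at most $\rho^4$.

Given constants $\theta,\tau>0$ and signs $\sigma_i$, *round $i$* uses the scale $\rho_i=i^{-1/2}$. It consists of a kick of strength $D_{\sigma_i}$, a wait of duration $\theta\rho_i^{2-k}$, a kick of strength $10$, and a wait of duration $\tau\rho_i^{6-k}$. Put
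$$K_i=\{x:\ 0.8\le(\rho_i/r)^3\le1.2,\ \|\zeta\|\le0.01,\ |s|\le1.2\}.$$

**Lemma 11.** *One can choose $\theta$, $\tau$ and the signs so that the following holds for all large $i_1$. Start in $K_{i_1}$ and perform the rounds $i\ge i_1$. Throughout round $i$ we have $\|y\|=O(\rho_i)$ and $|s|\le1.3$. Moreover, $s\ge0.8$ infinitely often and $s\le-0.8$ infinitely often.*

**Proof.** Write $\rho=\rho_i$, $\sigma=\sigma_i$ and $q=(\rho/r)^3$. As long as $\zeta$ stays in a fixed bounded set, $|s|\le2$ and $0.7\le q\le1.3$, the gradient flow satisfies
$$\begin{aligned}\dot\zeta&=-r^{k-6}\big(\nabla_\zeta\Phi+O(\rho^4)\big),\\ \dot q&=3q\,r^{k-2}\big(k\Phi-3\zeta\cdot\nabla_\zeta\Phi+O(\rho^2)\big),\\ \dot s&=-r^k\big(\partial_s\Phi+O(\rho)\big).\end{aligned}\tag{19}$$
For small $\rho$, the flow therefore cannot leave any rectangle in Lemma 10(i). A kick changes $q$ by $O(\rho^2)$ and $s$ by $O(\rho^3)$. The error at the end of a wait changes these by still less, and changes $\zeta$ by $O(\rho)$.

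Suppose that the round starts in $K_i$. After the first kick, $|\zeta_1|/D_\sigma$ is within $0.02$ of $q$, and $|\zeta_2|\le0.02$. Thus $\zeta\in B_\sigma(I_{\rm all})$. It lies in $B_\sigma(I_{\rm in})$ if $q\le0.9$, and in $B_\sigma(I_{\rm out})$ if $q\ge1.1$.

Choose $\theta$ so small that the first wait changes $q$ by at most $0.05$. By (19), that wait increases $q$ by at least a fixed positive amount if initially $q\le0.9$. It decreases $q$ by at least a fixed positive amount if initially $q\ge1.1$. In all cases it ends with
$$0.8+c\le q\le1.2-c.\tag{20}$$
During this wait $s$ moves by $O(\rho^2)$. By (iii), $|s-\sigma|$ decreases at rate at least $0.1r^k$ whenever it is at least $0.1$.

After the second kick, $5\le|\zeta_1|\le15$ and $|\zeta_2|\le0.6$, so $\Psi<1$. By (iv), $\dot\Psi\le-c\rho^{k-6}$ on $\{\delta\le\Psi\le1\}$. A large fixed $\tau$ therefore makes the second wait end with $\|\zeta\|\le0.01$. This wait changes $q$ and $s$ by $O(\rho^3)$.

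For large $i$, the values $s$ and $s'$ before and after the round thus satisfy
$$|s'-\sigma|\le\max\{|s-\sigma|-c_0\rho_i^2,\ 0.2\},\qquad|s'-s|=O(\rho_i^2),\tag{21}$$
with a fixed $c_0>0$. In particular, $|s'|\le1.2$. Since $\rho_{i+1}/\rho_i\to1$, the margin in (20) shows that the round ends in $K_{i+1}$.

Finally, $\sum\rho_i^2=\infty$. Divide the indices into consecutive finite groups, each with $c_0\sum\rho_i^2\ge3$. Let $\sigma_i$ be constant on each group and alternate between groups. By (21), each full group ends with $|s-\sigma_i|\le0.2$. ∎

We can now prove the results of Section 3.

**Proof of Theorem 1.** Put $\nu_m=\|\nabla E(x_m)\|$ and $\Delta_m=x_{m+1}-x_m$. For large $m$, the Lipschitz bound on the gradient gives
$$E(x_{m+1})\le E(x_m)-\tfrac12\eta_m\nu_m^2+C\|e_m\|.$$
Hence $E(x_m)$ has a limit $E^*$, and both $\sum\eta_m\nu_m^2$ and $\sum\|\Delta_m\|^2$ are finite. Write $F=E-E^*$ and $F_m=F(x_m)$.

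Let $X$ be a closed ball containing the sequence. Let $\mathcal G$ consist of the coordinates and $F$, with $F$ set to zero outside a larger ball. For $v\in V_{\mathcal G}(x_m,M)$, equations (4) and (8) give
$$v\cdot\Delta_m=-\eta_m\Lambda(F_m)+O\big(M(\eta_m|F_m|+\|e_m\|)\big).$$
Every late finite stretch of the sequence is therefore a $\mathcal G$-chain with data
$$b_m=-\eta_m\Lambda(F_m)+\varphi(\Delta_m),\qquad c_m=C\big(\eta_m|F_m|+\|e_m\|+\|\Delta_m\|^2\big).$$
For a stretch $m_1\le m<m_2$, put $T=\sum\eta_m|F_m|$ and $R=\sum(\|e_m\|+\|\Delta_m\|^2)$. Lemma 9 gives
$$\|x_{m_2}-x_{m_1}\|^2\le C(T+R),\tag{22}$$
$$\Big|\sum_{m_1\le m<m_2}b_m\Big|\le C(1+T+R).\tag{23}$$
The constant does not depend on the stretch, and $R\to0$ uniformly as $m_1\to\infty$.

*Case (c).* By (22), the sequence is Cauchy.

*Case (b).* We have
$$|\varphi(\Delta_m)|\le C\|e_m\|+\tfrac12\eta_m^2\nu_m^2\big(|\log\eta_m|+|\log\nu_m|\big)\le C\big(\|e_m\|+\eta_m\nu_m^2+\eta_m^2\big),$$
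which is summable. The numbers $F_m$ eventually have one sign and tend to zero. On late stretches, (23) therefore gives
$$\sum\eta_m|F_m|\log(1/|F_m|)\le C(1+T).$$
Take $m_1$ so large that each logarithm exceeds $2C$. Then $T\le1$ for every $m_2$, and case (c) applies.

*Case (a).* Let $x^*$ be a cluster point and a local minimizer. Then $F(x^*)=0$. On a small ball $B(x^*,\varrho)$,
$$0\le F\big(x-\nabla F(x)/L\big)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}.$$
The function $t\log(1/t)$ increases for small $t>0$, and $L\eta_m\le1$. For late iterates in this ball, we obtain
$$|\varphi(\eta_m\nabla E(x_m))|\le\tfrac12L\eta_m^2F_m\log\frac1{2L\eta_m^2F_m}\le\tfrac12\eta_mF_m\log\frac1{F_m}+C\eta_mF_m.$$
Consequently,
$$b_m\ge\tfrac12\eta_mF_m\log(1/F_m)-C\big(\eta_mF_m+\|e_m\|\big).\tag{24}$$

Suppose that $x_m$ does not converge to $x^*$. After shrinking $\varrho$, there are arbitrarily late stretches that start in $B(x^*,\varrho/2)$ and end at their first exit from $B(x^*,\varrho)$. Since $F_m\to0$, inequalities (23) and (24) force $T\to0$ along these stretches. Then (22) contradicts $\|x_{m_2}-x_{m_1}\|\ge\varrho/2$. ∎

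**Proof of Theorem 2.** By (A1), each $E_j$ is $C^2$ and locally subanalytic. The penalty makes $K=\{E\le E(\omega^0)+1\}$ compact. If $\sum\eta_m^2$ is small, then (7) and induction keep every $x_m$ in $K$. By Lemma 5, all the weights are bounded.

Now take any bounded run. By Lemma 5, it satisfies (4), and it suffices to prove that $x_m$ converges. A limit is stationary because $\sum\eta_m\nu_m^2<\infty$ and $\sum\eta_m=\infty$. Parts (a) and (b) follow from Theorem 1.

For (c), discard finitely many terms and put
$$Q_m=\sum_{i\ge m}\eta_i\nu_i^2,\qquad U_m=\sum_{i\ge m}\eta_i^3.$$
Summing (7) gives $Q_m\le2F_m+C_1U_m$. If $Q_m>2C_1U_m$, then $0<Q_m\le4F_m$. The gradient inequality then gives
$$\e\eta_m\nu_m\le C(Q_m-Q_{m+1})Q_m^{-\theta}.$$
These terms have a finite sum, since $t^{-\theta}$ is integrable at zero.

Let $\mathcal B$ be the set of remaining indices. For every $m$, considering the first index of $\mathcal B$ at or after $m$ shows that
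$$\sum_{i\ge m,\ i\in\mathcal B}\eta_i\nu_i^2\le2C_1U_m.$$
Multiply this by $1/\eta_m-1/\eta_{m-1}\ge0$, with $1/\eta_{-1}=0$, and sum over $m$. The result is $\sum_{\mathcal B}\nu_i^2\le2C_1\sum\eta_i^2$. By Cauchy–Schwarz, $\sum_{\mathcal B}\eta_i\nu_i<\infty$. Hence $\sum\|x_{m+1}-x_m\|<\infty$. ∎

**Proof of Theorem 3.** Put $h(x)=\frac12(1-z_1)^2$, so that $-\nabla^2h\,\nabla h=(1-z_1)\mathbf e$.

*Part (a).* We prove a more general statement. Let $\widetilde E_1,\dots,\widetilde E_J$, with $J\ge2$, be analytic near $S$, and suppose that their sum $E$ satisfies (18). For $A\ge1$, set
$$E_1=\widetilde E_1+Ah,\qquad E_2=\widetilde E_2-Ah,\qquad E_j=\widetilde E_j\quad(j\ge3).\tag{25}$$
The polynomials in the theorem are the case $J=2$, $\widetilde E_1=\widetilde E_2=P/2$. We show that training can perform the rounds of Lemma 11.

By Taylor's formula, a cycle with rate $\eta$ and permutation $\pi$, started at $x$ near $S$, has displacement
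$$-\eta\nabla E(x)+\eta^2\sum_{l<j}\nabla^2E_{\pi(j)}(x)\,\nabla E_{\pi(l)}(x)+\sum_j\mu^{m,j}+O_A(\eta^3).$$
For every permutation, the double sum equals $A^2(1-z_1)\mathbf e+O(A)$. The momentum terms contribute $O(A\eta^2)$. Only the constant in $O_A$ depends on $A$.

Choose $\eta$ so that $A^2\eta^2=D\rho^3$. Where $\|y\|=O(\rho)$, we have $\nabla E=O(\rho^5)$, so the displacement is
$$D\rho^3\big(\mathbf e+O(1/A)+O_A(\rho)\big).$$
Fix $A$ large. For all small $\rho$, this cycle is a kick of strength $D$, whatever the permutation and the momentum terms.

To perform a wait of duration $t$, use $l$ cycles with rate $t/l$. By (6) and Grönwall's inequality, their iterates approach the gradient trajectory as $l\to\infty$. The convergence is uniform over the permutations, the momentum terms, and the starting points that occur in the round. Fix $l$ so large that the error is at most $\rho^4$ throughout and $t^2/l\le\rho^3$.

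These rates are chosen in advance. Their squares sum to $O(\rho_i^3)=O(i^{-3/2})$ over round $i$, while the rates themselves sum to at least $\theta\rho_i^{2-k}$. Thus (A2) holds. Start in the interior of $K_{i_1}$, with $i_1$ large. By Lemma 11 the run is bounded, $y\to0$, and $s$ crosses $[-0.8,0.8]$ infinitely often. The steps tend to zero, so every point of $S_0=\{y=0,\ |s|\le0.8\}$ is a cluster point.

*Part (b).* Use the same two polynomials. A single step with $A\eta=D\rho^3$ has displacement $D\rho^3(\pm\mathbf e+O(\rho))$. It is a kick whichever index is drawn.

For a wait, use $l$ steps with rate $2t/l$. The mean of each step is $-(t/l)\nabla P$. The accumulated noise, stopped on leaving a fixed large ball, is a martingale with second moment $O(t^2/l)$. By Doob's and Grönwall's inequalities, we can choose $l$ so that $t^2/l\le\rho_i^3$ and the iterates stay within $\rho_i^4$ of the flow with conditional probability at least $1-\varepsilon2^{-i-1}$. This choice is uniform in the starting point. There are two waits in each round, so all of them succeed with probability at least $1-\varepsilon$. On that event the argument of part (a) applies.

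*Part (c).* We realize (25) by a network. Order the coordinates of $x$ so that $z_1$ is last. Put $\omega=\bar\omega+\epsilon x$, where every entry of $\bar\omega$ exceeds $a$ and $0<\epsilon<1$. Training in $\omega$ with rates $\epsilon^2\eta_m$ is an instance of (2)–(3) in $x$ with rates $\eta_m$.

Take $\xi^1=\xi^2=(0,0,0,-1)$. Choose points $v_3,\dots,v_J\in\mathbb R^3$, as many as there are monomials in three variables of degree at most $k+1$. For $j\ge3$, let $\xi^j$ have last entry $-1$ and satisfy $x\cdot\xi^j=\beta_j(s+v_j\cdot y)$ for some $\beta_j\ne0$. For a generic choice of the points, these inputs are well defined and:

- the square matrix $(v_j^\alpha)$, with $j\ge3$ and $|\alpha|\le k+1$, is invertible;
- any four of the vectors $(1,v_j)$ are linearly independent;
- the numbers $t_j=\bar\omega\cdot\xi^j$, for $j\ge2$, are distinct.

Fix $\epsilon$ so small that $\Pi$ is analytic for $\|x\|\le4$ and the intervals $I_2=t_2+\epsilon[-\frac12,\frac12]$ and $I_j=t_j+\epsilon\beta_j[-3,3]$, $j\ge3$, are disjoint.

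Put $H=P-h^2-\lambda\Pi$. For $|\alpha|\le k+1$, let $H_\alpha(s)$ be an $|\alpha|$-fold antiderivative of $\partial_y^\alpha H|_{y=0}$. The linear system
$$\sum_{j\ge3}v_j^\alpha\,\ell_j(s)=H_\alpha(s)$$
determines functions $\ell_j$ that are analytic near $[-3,3]$. Differentiating each equation $|\alpha|$ times shows that
$$\sum_{j\ge3}\ell_j(s+v_j\cdot y)=H+O(\|y\|^{k+2}).\tag{26}$$
The vectors $(1,v_j)$ satisfy a linear relation whose coefficients $\kappa_j$ are all nonzero. Add $B\kappa_js+B'$ to $\ell_j(s)$, taking first $B$ and then $B'$ large. This changes (26) only by a constant. It makes each $\ell_j$ positive, with nonvanishing derivative, on $[-3,3]$.

Define the activation on the intervals $I_j$ by
$$g(t_2+\epsilon u)=\tfrac12(1+u)^2,\qquad g(t_j+\epsilon\beta_ju)=o^j\pm\sqrt{2\ell_j(u)}\quad(j\ge3).$$
Choose the signs so that $g'>0$. Choose the targets $o^j$, for $j\ge3$, so that the ranges of the pieces are disjoint and ordered like the intervals. Join the pieces by piecewise polynomials and attach rational tails. This gives a bounded, strictly increasing $C^2$ function $g$ satisfying (A1).

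Finally, take $o^1=-A$ and $o^2=A$. Near $S$, the first two squared errors are $\frac12h^2\pm Ah+\frac12A^2$. Up to additive constants, the functions (1) therefore have the form (25). By (26), their sum satisfies (18), and part (a) applies. ∎

**Proof of Corollary 4.** Sample the solution at times $t_m$ with $t_{m+1}-t_m=\eta_m=1/(m+1)$. The samples satisfy (4) with
$$\|e_m\|\le C\eta_m^2+C\int_{t_m}^{t_{m+1}}\|e(t)\|\,dt.$$
The oscillation between consecutive samples tends to zero, so Theorem 1(a) gives convergence.

For the second assertion, take a run from Theorem 3(a). Join $x_m$ to $x_{m+1}$ linearly over a time interval of length $\eta_m$. By (6), the integral of $\|\dot x+\nabla E(x)\|$ over that interval is $O(\eta_m^2)$. The resulting curve is bounded, has integrable forcing, and does not converge. ∎

## 5. Conclusions

For the subanalytic error functions considered here, a bounded run under the Robbins–Monro conditions converges once it clusters at a local minimizer or has eventually monotone error. No assumption on the size of the stationary set is needed. Analyticity alone does not suffice: with non-monotone rates, the weights can travel back and forth forever along a segment of saddles, for every order of the samples.

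Two questions remain open. The network counterexample has one summing node and a specially built activation, so it does not decide whether oscillation occurs with the logistic function. Also, Theorem 1 requires absolutely summable errors, so it does not cover the noise caused by sampling with replacement.
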